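# Memorization beyond the linear regime: a single-neuron viewpoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean-field scaling, the neurons of a two-layer network move far from their initialization and interact through the residuals. We ask what this interaction contributes to fitting the data. For even activations, Gaussian inputs, balanced binary labels and any fixed ratio $n/d$ of sample size to dimension, we show that it contributes only a clock: each neuron follows its own gradient ascent on one fixed random function. Gradient flow therefore interpolates at a dimension-free exponential rate above a threshold determined by a single neuron, and width $d^{o(1)}$ suffices. For a smoothed absolute value and large $n/d$, it interpolates at every output scale, and the weights travel a distance of order $\sqrt{n/d}$. In this setting, that closes a gap left by Bartlett, Montanari and Rakhlin. The trained network vanishes on test data, so it overfits noise benignly but learns no low-dimensional signal, however long it is trained.

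## 1 Introduction

Gradient methods fit arbitrary labels with overparametrized networks, although the objective is not convex. The best understood explanation applies when the weights barely move and the network can be replaced by its linearization. Much less is known when they move a long way.

Consider the two-layer network
$$
f(x;W)=\frac{\alpha}{m}\sum_{j=1}^m b_j\,\sigma(\langle w_j,x\rangle).
$$
The signs $b_j$ are fixed, with half equal to $+1$. The initial weights $w_j(0)=\theta_j$ are independent and uniform on the unit sphere of $\mathbb R^d$. Let $X$ have rows $x_1,\dots,x_n$, and let $r_i=y_i-f(x_i;W)$ be the residuals. We run gradient flow on $\widehat L(W)=|r|^2/(2n)$, with time accelerated by $m$:
$$
\dot w_j=\frac{\alpha b_j}{n}\sum_{i=1}^n r_i\,\sigma'(\langle w_j,x_i\rangle)\,x_i .\tag{1}
$$

For fixed $\alpha$, this is the mean-field regime of [BMR21, Section 5.2]. Those authors measure the departure from linearity by
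$$
\mathcal D=\sup_{t\ge0}\,m^{-1/2}\|W_t-W_0\|_F .
$$
They place its infinite-width limit between multiples of $\sqrt{d/n}$ and $\sqrt{n/d}$, and leave the gap open. Their upper estimate is taken from a linearization theorem whose hypothesis here reads $\alpha\gtrsim n/\sqrt d$. At constant $\alpha$, even that estimate needs a new argument.

We start from a different question: **do the neurons have to cooperate in order to interpolate?** One neuron has $d$ parameters and faces $n\gg d$ constraints. One might expect the residuals to divide the work, directing each neuron toward samples that the others have missed. In the setting studied here, the answer is no.

**Interaction is a change of time.** The residual vector stays parallel to the label vector throughout training. Every neuron works on the original labels, and the other neurons only set its speed.

**Tractability is a property of one neuron.** The network interpolates once a typical neuron, trained alone, can reach a correlation above $1/\alpha$ with the labels. It does not matter how far the neuron must travel to get there.

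### 1.1 Overview

Section 2 states the reduction to independent neurons. Section 3 deduces the interpolation threshold and the order of $\mathcal D$. Section 4 turns to prediction, and Section 5 describes the limits of the results. The proofs are in the appendices.

## 2 Independent neurons

### 2.1 Preliminaries

We let $d\to\infty$ with $\sigma$ and $\alpha>0$ fixed. An event holds *with high probability* if its probability tends to one. Put
$$
\Lambda=\exp\big((\log d)^{2/3}\big)=d^{o(1)}.
$$
The following assumption is in force throughout.

**Assumption 2.1.**

(a) The activation $\sigma$ is even, nonconstant, and nondecreasing on $[0,\infty)$. Its first three derivatives are bounded and continuous.

(b) The integers $n,m$ are even, $n/d\to\delta\in(0,\infty)$, and $m\ge\Lambda$. The initialization is independent of the data.

(c) The $x_i$ are independent $\mathsf N(0,I_d)$ vectors. The labels lie in $\{\pm1\}$, and $|\sum_i y_i|\le n/\Lambda$ with high probability. For some deterministic orthogonal projector $\Pi$ of rank at most $d/\Lambda$, the pair $(X\Pi,y)$ is independent of $X(I-\Pi)$.

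Admissible activations include $\log\cosh t$, $\sqrt{1+t^2}$ and $1-e^{-t^2}$. The labels may be pure noise or may come from any balanced multi-index model. There is no upper bound on the width.

For $b\in\{\pm1\}$, define the *free flow* $u_\tau=u^b_\tau(\theta)$ by
$$
H(w)=\frac1n\sum_{i=1}^n y_i\sigma(\langle w,x_i\rangle),\qquad
\frac{du_\tau}{d\tau}=b\nabla H(u_\tau),\qquad u_0=\theta .
$$
This is one neuron increasing its correlation with the labels $by$. With the data held fixed, write $\mathsf E_b$ for the average over uniform $\theta$, and $\mathsf E$ for the further average over $b=\pm1$. The mean correlation
$$
h(\tau)=\mathsf E\,[bH(u_\tau)]
$$
satisfies $h(0)=0$ and $h'=\mathsf E|\nabla H(u_\tau)|^2$. It defines a clock:
$$
\dot\tau(t)=\alpha\varrho_t,\qquad \varrho_t=1-\alpha h(\tau(t)),\qquad \tau(0)=0.
$$
Differentiating gives
$$
\dot\varrho_t=-\alpha^2h'(\tau(t))\,\varrho_t,\tag{2}
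$$
so $0<\varrho_t\le1$.

### 2.2 Decoupling

**Theorem 2.2.** For every fixed $T$, the following limits hold in probability:
$$
\sup_{t\le T}\,\max_{i\le n}|r_i(t)-\varrho_t y_i|\to0,\qquad
\sup_{t\le T}\frac1m\sum_{j=1}^m\big|w_j(t)-u^{b_j}_{\tau(t)}(\theta_j)\big|^2\to0 .
$$

A single free neuron treats different samples very differently, so the first statement needs an explanation. The map $\theta\mapsto u_\tau$ is odd and Lipschitz. Hence the cloud of neurons has variance $O(1/d)$ in every direction, even after a long journey. We show that this makes its average output at any one sample $O(d^{-1/2})$-Lipschitz in the entire data matrix. The output then concentrates, and symmetry leaves $y_ih(\tau)$ as its only possible value.

Neurons are known to move independently just after a very small initialization, while the network output is negligible [MBG18, BF24]. Here the output is of order one. Dynamical mean-field theory describes networks of fixed width over bounded times [CCM21], but does not by itself give convergence. The closest picture is that of Montanari and Urbani [MU25], whose nonrigorous large-width analysis of such equations connects the fitting of noise to spin-glass dynamics. Our proof does not use those equations.

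## 3 Efficient optimization

### 3.1 The interpolation threshold

Define the correlation that a free neuron can reach in bounded time, and its reciprocal:
$$
h_\infty=\sup\big\{a:\ \mathbb P(h(\tau)\ge a)\to1\text{ for some fixed }\tau\big\},
\qquad \alpha_c=1/h_\infty .
$$
We will see that $h_\infty>0$, so $\alpha_c\in[0,\infty)$. Neither quantity depends on the width.

**Theorem 3.1.**

1. If $\alpha>\alpha_c$, there are $C,c>0$, independent of $d$ and $m$, such that with high probability
$$
\widehat L(W_t)\le Ce^{-ct}\qquad\text{for all }t\ge0 .
$$
On this event the weights converge to an interpolant. Moreover, Theorem 2.2 holds with $T=\infty$.

2. If $\alpha<\alpha_c$, there is $\eta>0$ such that $\limsup_d\mathbb P(\widehat L(W_T)\ge\eta)>0$ for every fixed $T$.

The smallest permitted network has $md=n^{1+o(1)}$ parameters. By comparison, the linear-regime guarantees in [OS20] and [BMR21, Theorem 5.4] need $md\gtrsim n^2$ at the usual neural tangent scale. Daniely [Dan20] classifies random binary labels with nearly minimal width, for activations including the absolute value, using a single gradient step. His result is the nearest precedent for memorization by independent neurons, but it does not follow a nonlinear trajectory to zero square loss.

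In the mean-field scaling, the convergence theorems of [MMN18, CB18] do not give dimension-free rates. Quantitative results are available for linearly independent, orthogonal or nearly orthogonal inputs [CVB22, BPF22, DBP25], all of which have $n\le d$. The uniform-in-time approximation of [GB26] takes a decay rate for the limiting flow as a hypothesis. To our knowledge, Theorems 3.1 and 3.2 give the first dimension-free exponential convergence of (1) with both $n/d$ and the relative movement of the weights arbitrarily large.

### 3.2 How far the weights travel

Call an activation satisfying Assumption 2.1(a) an *$\varepsilon$-smoothed absolute value* if it is convex, $\sigma(0)\le\varepsilon$, and $\sigma(t)-|t|\to0$ at infinity. Examples are $\sqrt{\varepsilon^2+t^2}$ and $\varepsilon\log(2\cosh(t/\varepsilon))$. The second is the even part of a rescaled softplus.

**Theorem 3.2.** There are absolute constants $\varepsilon_0,\delta_0,c,C>0$ such that the following holds. Let $\sigma$ be an $\varepsilon_0$-smoothed absolute value, and let $\delta\ge\delta_0$. Then $\alpha_c=0$. For every fixed $\alpha>0$, with high probability,
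$$
\frac c\alpha\sqrt{\frac nd}\ \le\ \mathcal D\ \le\ \frac C\alpha\sqrt{\frac nd},
$$
and $e^{-C\alpha^2t/\delta}\le\varrho_t\le e^{-c\alpha^2t/\delta}$ for all $t\ge0$.

Thus the larger of the two orders in [BMR21] is the correct one here. The smaller one is a speed: a neuron moves at speed about $\alpha\sqrt{d/n}$ for a time of about $n/(\alpha^2d)$.

Fitting noise is known to require large weights; see [BELM20]. The main content of the theorem is that gradient flow covers the necessary distance without stalling or overshooting. The order of limits matters. For a fixed data set, a sufficiently small initialization can align the neurons and prevent interpolation [BF24]. Here $\alpha$ is arbitrarily small, but is fixed before the dimension grows.

## 4 Generalization

Bartlett, Montanari and Rakhlin conjecture that trained networks split into a simple component that predicts and a spiky component that interpolates. In our nonlinear setting the split can be identified: the simple component is zero.

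**Theorem 4.1.** If $\alpha>\alpha_c$, then, for an independent $x\sim\mathsf N(0,I_d)$,
$$
\sup_{t\ge0}\ \mathbb E_x\, f(x;W_t)^2\to0\qquad\text{in probability.}
$$

For pure noise, this is benign overfitting: the network fits every label and its excess risk vanishes.

For informative labels, the same conclusion is a failure to learn. Suppose the label is the sign of the product of the first two coordinates. Two smoothed absolute value neurons classify these data perfectly. Yet, in the setting of Theorem 3.2, the wide network interpolates with test square loss tending to one, however large $\delta$ is.

At fixed width, [MW26] describe an initial phase of overfitting that is followed, above a finite threshold in $n/d$, by feature learning at times of order $\log d$. In our wide networks no second phase occurs, because the residuals have already vanished.

## 5 Conclusions and future directions

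Far from initialization, overparametrization can make interpolation tractable through averaging alone. Three restrictions remain.

**Activations.** Evenness is essential to our proof. It excludes the ReLU, and even activations do not satisfy the Hermite nondegeneracy assumption in [BMR21]. We have not determined $\mathcal D$ for every activation considered there.

**Labels.** For unbalanced or real-valued labels, symmetry no longer confines the residuals to a line.

**Sample size.** We allow every fixed value of $n/d$, but not $n=d^\ell$ with $\ell>1$. It would be interesting to find the growth of $n/d$ at which feature learning overtakes memorization.

## Appendix A. The free flow

### A.1 Preliminaries

Fix a horizon $\tau_0$, and consider only $\tau\le\tau_0$. In Appendices A and B, the constants $C,c$ may depend on $\sigma,\alpha,\delta,\tau_0$, and $d$ is large. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\odot$ for the entrywise product. Lipschitz constants in $X$ refer to the Frobenius norm. The standard concentration and covering estimates that we use are in [Ver18].

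**Lemma A.1.** Let $\theta$ be uniform on the unit sphere.

(a) If $\varphi$ is odd and Lipschitz, then $\|\varphi\|_{L^p}\le C\sqrt{p/d}\,\|\nabla\varphi\|_{L^p}$ for $p\ge2$.

(b) If the vector $U(\theta)$ is odd and $L$-Lipschitz, then for every square-integrable vector $V(\theta)$,
$$
\|\mathbb E\,UU^\top\|\le CL^2/d,\qquad
\|\mathbb E\,UV^\top\|_F\le CLd^{-1/2}\|V\|_{L^2}.
$$

*Proof.* The sphere has logarithmic Sobolev constant $O(1/d)$. By [AS94], the inequality in (a) therefore holds for every Lipschitz function of mean zero. Applying it to $\langle e,U\rangle$, for unit vectors $e$, gives the first part of (b). For the second, square and sum the bounds $|\mathbb E\,UV_l|\le\|\mathbb E\,UU^\top\|^{1/2}\|V_l\|_{L^2}$. ∎

Let $\mathcal B$ be the convex set $\{X:\|X\|\le2(\sqrt n+\sqrt d)\}$. With high probability, $X\in\mathcal B$ and
$$
\max_{i\ne l}|\langle x_i,x_l\rangle|\le C\sqrt{d\log d},\qquad
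\max_i\Big|\frac{|x_i|^2}{d}-1\Big|=o(1),\qquad
\max_i|\Pi x_i|^2\le \frac{Cd}{\Lambda}.\tag{3}
$$
On $\mathcal B$ we have $|\nabla H|\le C$ and $\|\nabla^2H\|\le C$. Thus $u_\tau$ is bounded, odd and $C$-Lipschitz in $\theta$. The vector $g_\tau=\sigma'(Xu_\tau)$ is odd and $C\sqrt n$-Lipschitz. Lemma A.1 gives
$$
\|\mathsf E_b\,u_\tau u_\tau^\top\|\le C/d,\qquad
\|\mathsf E_b\,g_\tau g_\tau^\top\|\le C.\tag{4}
$$

### A.2 Dependence on the data

**Lemma A.2.** On $\mathcal B$, the map $X\mapsto u_\tau$ is $Cd^{-1/2}$-Lipschitz. If $\varphi:\mathbb R^n\to\mathbb R$ is continuously differentiable and $|\nabla\varphi|\le L$, then on $\mathcal B$
$$
\big\|\nabla_X\,\mathsf E_b\,\varphi(Xu_\tau)\big\|_F\le CLd^{-1/2}.
$$

*Proof.* Let $U_{\tau s}$ be the Jacobian of the flow from time $s$ to time $\tau$, so $\|U_{\tau s}\|\le C$. Put $\Gamma_s=\operatorname{diag}(y\odot\sigma''(Xu_s))$. The derivative of $u_\tau$ in a matrix direction $\Xi$ is
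$$
\frac bn\int_0^\tau U_{\tau s}\big[\Xi^\top(y\odot g_s)+X^\top\Gamma_s\Xi u_s\big]\,ds .
$$
This proves the first claim.

Put $q=\nabla\varphi(Xu_\tau)$ and $v_s=U_{\tau s}^\top X^\top q$, so that $|v_s|\le CL\sqrt n$. The gradient in the second claim equals
$$
\mathsf E_b[qu_\tau^\top]+\frac bn\int_0^\tau
\mathsf E_b\big[(y\odot g_s)v_s^\top+(\Gamma_sXv_s)u_s^\top\big]\,ds .
$$
Apply Lemma A.1(b) with the odd factors $u_\tau$, $y\odot g_s$ and $u_s$. The three expectations have Frobenius norms at most $CL/\sqrt d$, $CL\sqrt n$ and $CLn/\sqrt d$, respectively. ∎

When we take an expectation over the data or apply Gaussian concentration, we evaluate the statistic at the nearest point of $\mathcal B$. This projection is $1$-Lipschitz, commutes with row permutations, and with high probability leaves the data matrix unchanged.

We next construct *reference data*. Let $X'$ be an independent Gaussian matrix, and set $X^0=X(I-\Pi)+X'\Pi$. Obtain an exactly balanced vector $y^0$ by flipping $|\sum_i y_i|/2$ labels, according to a fixed rule. Then $X^0$ is a standard Gaussian matrix independent of $(X\Pi,y)$. A superscript $0$ denotes a quantity computed from $(X^0,y^0)$.

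**Lemma A.3.** With high probability, for both $b$ and all $\tau\le\tau_0$,
$$
\mathsf E_b\Big[|u_\tau-u^0_\tau|^2+|\partial_\tau u_\tau-\partial_\tau u^0_\tau|^2
+\tfrac1n|Xu_\tau-X^0u^0_\tau|^2\Big]\le C/\Lambda .
$$

*Proof.* With high probability, $\|X-X^0\|_F^2\le Cnd/\Lambda$ and $|y-y^0|^2\le Cn/\Lambda$. By (4),
$$
\mathsf E_b|(X-X^0)u_\tau|^2\le Cn/\Lambda,\qquad
\mathsf E_b|(X-X^0)^\top(y\odot g_\tau)|^2\le Cn^2/\Lambda .
$$
Subtract the two flow equations. The $L^2$ norms of $n^{-1/2}(Xu_\tau-X^0u^0_\tau)$ and of $\partial_\tau(u_\tau-u^0_\tau)$ are both at most $C\|u_\tau-u_\tau^0\|_{L^2}+C\Lambda^{-1/2}$. Grönwall's inequality finishes the proof. ∎

**Lemma A.4.** Let $\psi$ be $\sigma$ or $(\sigma')^2$, and put $\Psi_i^b(\tau)=\mathsf E_b\psi(\langle x_i,u_\tau\rangle)$. There are deterministic $\mu_\pm(\tau)$, depending on $\psi$ and $d$, such that with high probability
$$
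|\Psi^b_i(\tau)-\mu_{by_i}(\tau)|\le C\Lambda^{-1/2}
\qquad\text{for all }i,\ b,\ \tau\le\tau_0 .
$$
In particular,
$$
\max_i\big|\mathsf E[b\,\sigma(\langle x_i,u_\tau\rangle)]-y_ih(\tau)\big|\le C\Lambda^{-1/2}.\tag{5}
$$

*Proof.* Each $\Psi_i^b$ is $Cd^{-1/2}$-Lipschitz in $X$ by Lemma A.2, and is $C\sqrt d$-Lipschitz in $\tau$. Condition on $(X\Pi,y)$. Use Gaussian concentration and a union bound over $i$, $b$ and a grid of mesh $1/d$. With high probability, all $\Psi_i^b(\tau)$ and $\Psi_i^{b,0}(\tau)$ are within $C\sqrt{\log d/d}$ of their conditional means.

The reference flow depends on $(b,y^0)$ only through the balanced vector $by^0$. By exchangeability of the rows, the conditional mean of $\Psi_i^{b,0}(\tau)$ depends only on the sign $by_i^0$. This defines $\mu_\pm(\tau)$.

Now suppose $y_i=y_l$, and let $\pi$ transpose rows $i$ and $l$. Then $\Psi_l^b(X)=\Psi_i^b(\pi X)$. Conditionally, $\pi X$ has the law of $\pi X\Pi+X(I-\Pi)$. By (3), the conditional means of $\Psi_i^b$ and $\Psi_l^b$ therefore differ by at most
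$$
Cd^{-1/2}\|\pi X\Pi-X\Pi\|_F\le C\Lambda^{-1/2}.
$$
Hence $\Psi_i^b$ is within $C\Lambda^{-1/2}$ of the average of $\Psi_l^b$ over $\{l:y_l=y_l^0=y_i\}$. This set has at least $n/3$ elements. By Lemma A.3, that average is within $C\Lambda^{-1/2}$ of its reference counterpart, which proves the first claim.

For $\psi=\sigma$, the expectation in (5) is consequently $y_i(\mu_+-\mu_-)/2+O(\Lambda^{-1/2})$. Multiplying by $y_i$ and averaging over $i$ identifies the coefficient as $h(\tau)+O(\Lambda^{-1/2})$. ∎

### A.3 The tangent kernel

Define
$$
\bar K_\tau=\tfrac1n\,\mathsf E\big[\operatorname{diag}(g_\tau)XX^\top\operatorname{diag}(g_\tau)\big].
$$

**Lemma A.5.** With high probability, $h'(\tau)\ge c$ and $\lambda_{\min}(\bar K_\tau)\ge c$ for all $\tau\le\tau_0$. In particular, $h_\infty>0$.

*Proof.* We bound three averages of the spectrum, and then show that the kernel has essentially only three eigenvalues.

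*Step 1: three lower bounds.* Project $\nabla H(\theta)$ onto the orthogonal complement of $\theta$ and the range of $\Pi$. Given $(\theta,X\theta,X\Pi,y)$, the result is an isotropic Gaussian vector in dimension $d-o(d)$, with coordinate variance $|g_0|^2/n^2$. Also $|g_0|^2/n\to\mathbb E\sigma'(G)^2>0$, where $G\sim\mathsf N(0,1)$. Hence $h'(0)\ge c$ with high probability.

The Hessian bound gives $|\nabla H(u_\tau)|\ge e^{-C\tau}|\nabla H(\theta)|$, so $h'(\tau)\ge c$. Since $h'\le C\,\mathsf E|g_\tau|^2/n$, we also have $\mathsf E|g_\tau|^2\ge cn$.

Assumption 2.1(a) gives $z\sigma'(z)\ge c\,\sigma'(z)^2$. Therefore $|X^\top g_\tau|\ge c\langle Xu_\tau,g_\tau\rangle\ge c|g_\tau|^2$. Altogether,
$$
\frac{y^\top\bar K_\tau y}{n}=h'(\tau)\ge c,\qquad
\frac{\operatorname{tr}\bar K_\tau}{n}\ge c,\qquad
\frac{\mathbf 1^\top\bar K_\tau\mathbf 1}{n}\ge c.\tag{6}
$$

*Step 2: spread directions.* The kernel is $C\sqrt d$-Lipschitz in $\tau$, so it suffices to work on a grid of mesh $1/d$. We omit $\tau$; all estimates are uniform over the grid. Put $M=\log d$ and
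$$
\mathcal A=\{a\in\mathbb R^n:|a|\le1,\ \|a\|_\infty\le M/\sqrt n\},\qquad
\|Q\|_{\mathcal A}=\sup_{a,a'\in\mathcal A}|a^\top Qa'| .
$$
We have
$$
a^\top\bar Ka'=\tfrac1n\,\mathsf E\langle X^\top(a\odot g),X^\top(a'\odot g)\rangle .\tag{7}
$$
By (4) and Lemma A.3, passing to the reference data changes $X^\top(a\odot g)$ by at most $CM\sqrt{n/\Lambda}$ in $L^2$. Thus $\|\bar K-\bar K^0\|_{\mathcal A}\le CM\Lambda^{-1/2}$.

Expression (7) is $CM/n$-Lipschitz in $X$ on $\mathcal B$. For its explicit occurrences of $X$, apply Lemma A.1(b) to $a\odot g$ and $a'\odot g$, which are odd and $CM$-Lipschitz. For its dependence through $g$, apply Lemma A.2 with $L=CM/\sqrt n$.

Let $S=\mathbb E[\bar K^0\mid y^0]$. For each pair $a,a'\in\mathcal A$, Gaussian concentration gives $|a^\top(\bar K^0-S)a'|\le CM/\sqrt n$, except with probability $2e^{-10n}$. The body $\mathcal A$ has a $1/4$-net of size at most $9^n$ in its own norm, and the supremum is at most twice the maximum over pairs from the net. Hence, with high probability,
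$$
\|\bar K-S\|_{\mathcal A}=o(1).
$$

The matrix $S$ is bounded in norm and invariant under every permutation sending $y^0$ to $\pm y^0$. Therefore
$$
S=\kappa_0I+\kappa_1\frac{\mathbf 1\mathbf 1^\top}{n}+\kappa_2\frac{y^0y^{0\top}}{n},
\qquad |\kappa_l|\le C .
$$

*Step 3: sparse directions.* Let $Q=\bar K-S$. By (3) and Lemma A.4 with $\psi=(\sigma')^2$, both $\bar K_{ii}$ and $S_{ii}$ equal $(\mu_++\mu_-)/(2\delta)+o(1)$. Thus $\max_i|Q_{ii}|=o(1)$. Since $\bar K_{il}=n^{-1}\langle x_i,x_l\rangle\,\mathsf E[g_ig_l]$, equations (3) and (4) give
$$
\sum_{l\ne i}Q_{il}^2\le C(\log d)/n .
$$
Split a unit vector as $a=a'+a''$, where $a''$ consists of the entries exceeding $M/\sqrt n$ in absolute value. Then $a'\in\mathcal A$, and $a''$ has at most $n/M^2$ nonzero entries. It follows that $|Qa''|\le o(1)+C\sqrt{\log d}/M=o(1)$. Since $|a^\top Qa|\le\|Q\|_{\mathcal A}+2|Qa''|$, we obtain $\|Q\|=o(1)$.

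The eigenvalues of $S$ are $\kappa_0+\kappa_2$, $\kappa_0$ and $\kappa_0+\kappa_1$. Up to $o(1)$, these are the three quantities in (6). ∎

## Appendix B. The interacting flow

In B.1–B.3, we fix data with $X\in\mathcal B$ for which (3) and the conclusions of Lemmas A.4 and A.5 hold. The remaining randomness is the initialization. We write $\|\cdot\|_p$ for its $L^p$ norm, with $p=\log d$.

A maximum of at most $d^4$ random variables costs a factor of at most $e^4$ in this norm. The residuals and preactivations below are $C\sqrt d$-Lipschitz in time. A supremum over samples and over $t\le(\log d)^2$ therefore costs a constant factor and an additive $Cd^{-1/2}$. We never take a union bound over neurons.

### B.1 A clipped flow

Fix an odd, continuously differentiable $\chi$ with $0\le\chi'\le1$, $|\chi|\le2$, and $\chi(s)=s$ on $[-1,1]$. For levels $0<B_t\le2$, put $\chi_t(s)=B_t\chi(s/B_t)$. The *clipped flow* is (1) with $r_i$ replaced by $\chi_t(r_i)$. It agrees with (1) as long as $\|r(t)\|_\infty\le B_t$.

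Changing the sign of $\theta_j$ changes the sign of $w_j(t)$, and leaves the residuals and all other neurons unchanged. We can therefore apply Lemma A.1 in the single variable $\theta_j$.

Write $D_j=\operatorname{diag}\sigma'(Xw_j)$, $J_j=\partial w_j/\partial\theta_j$, and
$$
A_j=\frac{\alpha b_j}{n}X^\top\operatorname{diag}\big(\chi_t(r)\odot\sigma''(Xw_j)\big)X .
$$
Note that $\|A_j\|\le CB_t$.

**Lemma B.1.** As long as $\int_0^tB_s\,ds\le C$, every initialization satisfies
$$
\|J_j\|\le C,\qquad
\|\partial r/\partial\theta_j\|\le C\sqrt{n/m},\qquad
\|\dot J_j-A_jJ_j\|\le Cm^{-1/2}.
$$

*Proof.* Differentiate in a unit direction in $\theta_j$. Let $v_l$ be the derivative of $w_l$, and let $\phi=(\alpha/m)\sum_lb_lD_lXv_l$ be the derivative of the fitted values. Then
$$
\dot v_l=A_lv_l-\frac{\alpha b_l}{n}X^\top D_l\big(\chi_t'(r)\odot\phi\big).
$$
Consequently,
$$
\frac12\frac d{dt}\sum_l|v_l|^2
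=\sum_l\langle v_l,A_lv_l\rangle-\frac mn\sum_i\chi_t'(r_i)\phi_i^2
\le CB_t\sum_l|v_l|^2 .
$$
Thus $\sum_l|v_l|^2\le C$. Cauchy–Schwarz gives $|\phi|\le C\sqrt{n/m}$, and the equation for $v_j$ gives the last claim. ∎

### B.2 Proof of Theorem 2.2

We treat any $t_1\le(\log\log d)^2$ with $\tau(t_1)\le\tau_0$. For the theorem, take $t_1=T$ and $\tau_0=\alpha T$. Use the clipped flow with $B_t=2\varrho_t$, whose integral up to $t_1$ is at most $2\tau_0/\alpha$.

Let $\tilde w_j(t)=u^{b_j}_{\tau(t)}(\theta_j)$. It solves (1) with $r$ replaced by $\varrho_ty$. Its Jacobian solves $\dot{\tilde J}_j=\tilde A_j\tilde J_j$, where $\tilde A_j$ is $A_j$ evaluated at $\tilde w_j$ and $\varrho_ty$. Define
$$
N_t=\max_j\big\|\,\|J_j-\tilde J_j\|\,\big\|_p,\quad
Z_t=\max_j\big\|\,\|X(w_j-\tilde w_j)\|_\infty\big\|_p,\quad
R_t=\big\|\,\|r-\varrho_ty\|_\infty\big\|_p .
$$
Each $\langle x_i,w_j-\tilde w_j\rangle$ is odd in $\theta_j$, so Lemma A.1(a) gives
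$$
Z_t\le C\sqrt p\,N_t .
$$

The variables $\sigma(\langle x_i,\tilde w_j\rangle)$ are independent over $j$, and are $C$-sub-Gaussian by the same lemma. By (5), $f(x_i;\tilde W_t)$ is therefore within $C\sqrt{p/\Lambda}$ of $\alpha h(\tau(t))y_i$ in $L^p$. Since $r_i-\varrho_ty_i=\alpha h(\tau(t))y_i-f(x_i;W_t)$,
$$
R_t\le CZ_t+C\sqrt{p/\Lambda}.
$$

Finally, $\|A_j-\tilde A_j\|\le C\|r-\varrho_ty\|_\infty+C\|X(w_j-\tilde w_j)\|_\infty$. Lemma B.1 yields
$$
N_t\le C\int_0^t\big(N_s+R_s+Z_s+m^{-1/2}\big)\,ds
\le C\sqrt p\int_0^t\big(N_s+\Lambda^{-1/2}\big)\,ds .
$$
Hence $N_t\le\Lambda^{-1/2}e^{C\sqrt p\,t}$. As $\sqrt p\,t_1=o(\log\Lambda)$, we conclude that for every $j$,
$$
\Big\|\sup_{t\le t_1}\big(\|r-\varrho_ty\|_\infty+\|X(w_j-\tilde w_j)\|_\infty\big)\Big\|_p
\le\Lambda^{-1/3}.\tag{8}
$$

By (2), $\varrho_t\ge e^{-Ct_1}\gg\Lambda^{-1/3}$ on this interval. With high probability, the clipping is therefore inactive. Moreover, $|\dot w_j-\dot{\tilde w}_j|$ is at most a constant times the expression inside the supremum in (8). Integrating and averaging over $j$ proves the remaining claim. ∎

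### B.3 Proof of Theorem 3.1

Suppose $\alpha>\alpha_c$. Choose $\tau_0$ so that $\alpha h(\tau_0)\ge1$ with high probability, and restrict the data to this event. Then $\tau(t)$ increases to the point $\tau_*\le\tau_0$ at which $\alpha h(\tau_*)=1$. By (2) and Lemma A.5, $\varrho_t\le e^{-ct}$.

Set
$$
t_1=(\log\log d)^2,\qquad t_2=(\log d)^2,\qquad\beta=(\log d)^{-3}.
$$
Use $B_t=2\varrho_t$ up to $t_1$, and $B_t=\beta$ on $(t_1,t_2]$. Lemma B.1 applies throughout. By B.2, with high probability $\|r(t)\|_\infty\le2\varrho_t\le 2e^{-ct}$ for $t\le t_1$.

The residuals satisfy $\dot r=-\alpha^2K(W)\chi_t(r)$, where
$$
K(W)=\frac1{mn}\sum_jD_jXX^\top D_j,\qquad
\|K(W)-K(W')\|\le\frac Cm\sum_j\|X(w_j-w_j')\|_\infty .\tag{9}
$$

*Step 1: clipping is inactive until $t_2$.* On $[t_1,t_2]$, the clipped flow decreases $\sum_i\ell(r_i)$, where $\ell'=\chi_t$ and $\ell(0)=0$. Since $\chi_t(s)^2\le2\ell(s)\le s^2$, every initialization satisfies
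$$
|\chi_t(r(t))|\le|r(t_1)|\le\sqrt n\,\|r(t_1)\|_\infty .
$$
Separate the diagonal of the kernel:
$$
\dot r_i=-\alpha^2K_{ii}\chi_t(r_i)-\frac{\alpha^2}{m}\sum_j\sigma'(\langle x_i,w_j\rangle)\,\zeta_{ij},
$$
$$
\zeta_{ij}=\frac1n\sum_{l\ne i}\langle x_i,x_l\rangle\,\chi_t(r_l)\,\sigma'(\langle x_l,w_j\rangle).
$$
The variable $\zeta_{ij}$ is odd in $\theta_j$. Its coefficient vector $(\langle x_i,x_l\rangle)_{l\ne i}$ has maximum norm at most $C\sqrt{d\log d}$ and Euclidean norm at most $Cn$. Lemma B.1 therefore gives
$$
|\nabla_{\theta_j}\zeta_{ij}|\le C\sqrt d\,\big(\sqrt{\log d}\,\|r(t_1)\|_\infty+m^{-1/2}\big).
$$
By Lemma A.1(a) and (8), $\|\zeta_{ij}\|_p\le Ce^{-ct_1}\log d$. The diagonal term cannot increase $|r_i|$, so
$$
\Big\|\sup_{t_1\le t\le t_2}\|r(t)\|_\infty\Big\|_p\le C(\log d)^3e^{-ct_1}=o(\beta).
$$
Thus, with high probability, the clipped flow agrees with (1) up to $t_2$.

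*Step 2: the kernel stays positive until $t_2$.* Lemma B.1 gives $\|J_j(t)-J_j(t_1)\|\le Ct_2\beta$. Since $w_j(t)-w_j(t_1)$ is odd in $\theta_j$,
$$
\Big\|\sup_{t_1\le t\le t_2}\|X(w_j(t)-w_j(t_1))\|_\infty\Big\|_p
\le C\sqrt p\,t_2\beta=o(1).
$$
Together with (8) and (9), this shows that $\|K(W_t)-K(\tilde W_{t_1})\|\to0$ in probability, uniformly on $[t_1,t_2]$.

The matrix $K(\tilde W_{t_1})$ is a sum of independent positive semidefinite matrices of norm at most $C/m$. Its mean is $\bar K_{\tau(t_1)}$. By the matrix Chernoff inequality [Tro12], its least eigenvalue is at least half that of its mean, except with probability $ne^{-cm}=o(1)$. Hence, with high probability, $K(W_t)\succeq c_0I$ on $[t_1,t_2]$ for a constant $c_0>0$. It follows that $|r(t)|\le C\sqrt n\,e^{-ct}$ up to $t_2$.

*Step 3: all later times.* As long as $K(W_t)\succeq c_0I/2$, the exponential decay continues. Since $|\dot w_j|\le C|r|/\sqrt n$, each neuron then moves at most $Ce^{-ct_2}$ after $t_2$. By (9), the kernel changes by at most $C\sqrt d\,e^{-ct_2}=o(1)$. Its least eigenvalue therefore never reaches $c_0/2$.

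This proves exponential convergence of the loss and convergence of the weights. After $t_1$, both $w_j$ and $\tilde w_j$ move at most $Ce^{-ct_1}$, while $\|r\|_\infty$ and $\varrho_t$ are uniformly $o(1)$. Thus Theorem 2.2 extends to $T=\infty$.

For part 2, choose $a\in(h_\infty,1/\alpha)$. For every fixed $T$, the probability that $h(\alpha T)<a$ does not tend to zero. On that event $\varrho_T\ge1-\alpha a$. Theorem 2.2 gives the claim with $\eta=(1-\alpha a)^2/4$. ∎

### B.4 Proof of Theorem 4.1

The map $w\mapsto\sigma(\langle w,\cdot\rangle)$ is Lipschitz into Gaussian $L^2$. By Theorem 3.1, it suffices to treat the network $f_\tau$ with weights $u_j=u_\tau^{b_j}(\theta_j)$, for $\tau\le\tau_0$. The map $\tau\mapsto f_\tau$ is $C$-Lipschitz into $L^2$, so we may fix $\tau$.

The Gaussian covariance identity gives
$$
\big|\operatorname{Cov}_x\big(\sigma(\langle w,x\rangle),\sigma(\langle w',x\rangle)\big)\big|
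\le\|\sigma'\|_\infty^2|\langle w,w'\rangle|.
$$
For $j\ne l$, independence and (4) show that $\langle u_j,u_l\rangle^2$ has mean at most $C/d$ given the data. Hence $\operatorname{Var}_xf_\tau(x)$ has conditional mean at most $C(m^{-1}+d^{-1/2})$.

It remains to control $\mathbb E_xf_\tau(x)$. Let $\nu(w)=\mathbb E_x\sigma(\langle w,x\rangle)$, a Lipschitz function. By independence of the neurons, $\mathbb E_xf_\tau(x)-\alpha\mathsf E[b\nu(u_\tau)]\to0$ in probability. Lemma A.3 lets us replace $u_\tau$ by $u_\tau^0$. By Lemma A.2, $\mathsf E_b\nu(u^0_\tau)$ concentrates around its mean. That mean does not depend on $b$, because $y^0$ is balanced. Thus $\mathbb E_xf_\tau(x)\to0$. ∎

## Appendix C. Proof of Theorem 3.2

All constants in this appendix are absolute. Put $s=\delta^{-1/2}$. We first work with the reference data, absorb $b$ into the labels, and omit the superscript $0$. Probabilities are over the data and $\theta$.

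Let $\xi$ have density $\sigma''/2$. Then $\sigma(t)=\mathbb E|t-\xi|$ and $\mathbb E|\xi|=\sigma(0)\le\varepsilon_0$. In particular,
$$
\sigma'(t)=\mathbb E\operatorname{sign}(t-\xi),\qquad
\sigma(t)-t\sigma'(t)=-\mathbb E[\xi\operatorname{sign}(t-\xi)].\tag{10}
$$

**Lemma C.1.** There are $C_1$, $\delta_0$ and $\omega\in(0,1/2)$ such that, if $\delta\ge\delta_0$ and $\varepsilon_0\le1/100$, then with high probability:

1. $|\nabla H(w)|\le C_1s$ for all $w$;
2. $|H(w)-\langle w,\nabla H(w)\rangle|\le C_1\varepsilon_0s$ for all $w$;
3. $|\nabla H(w)|\ge s/4$ whenever $|w-\theta|\le\omega$.

*Proof.* By exchangeability, we may take the labels to be $(\epsilon_1,-\epsilon_1,\dots,\epsilon_{n/2},-\epsilon_{n/2})$, with independent random signs. Given $X$, the process $\mathcal Z(\varphi)=n^{-1}\sum_iy_i\varphi(x_i)$ is sub-Gaussian for the metric $\sqrt{2/n}\,\|\cdot\|_n$. Here $\|\cdot\|_n$ is the empirical $L^2$ norm. We may assume $\|X\|\le2\sqrt n$.

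Let $\mathcal S$ consist of the functions $\operatorname{sign}(\langle w,\cdot\rangle-a)$. Let $\mathcal G$ consist of their products with $\langle e,\cdot\rangle$, for $|e|\le1$. Both classes have $\eta$-covering numbers at most $(C/\eta)^{Cd}$ in $\|\cdot\|_n$. For $\mathcal S$, this is the VC covering bound. For $\mathcal G$, first take a net of vectors $e$. Then apply the VC bound to the measure with weights $\langle e,x_i\rangle^2/n$, whose mass is at most $4$.

For any fixed $\eta\in(0,1)$, Dudley's tail inequality now gives, with high probability,
$$
\sup_{\mathcal S\cup\mathcal G}|\mathcal Z|\le C_1s,\qquad
\sup_{\substack{\varphi,\varphi'\in\mathcal G\\ \|\varphi-\varphi'\|_n\le\eta}}
|\mathcal Z(\varphi)-\mathcal Z(\varphi')|\le C_1s\,\eta\sqrt{\log(2/\eta)} .
$$
The first bound and (10) prove claims 1 and 2. Fix $\eta$ so that the second bound is at most $s/4$.

Suppose $|w-\theta|\le\omega$. The signs of $\langle w,x_i\rangle-a$ and $\langle\theta,x_i\rangle-a$ can differ only if
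$$
|\langle\theta,x_i\rangle-a|\le\sqrt\omega
\qquad\text{or}\qquad
|\langle w-\theta,x_i\rangle|\ge\sqrt\omega .
$$
By the Glivenko–Cantelli theorem and the bound on $\|X\|$, there are at most $\kappa n$ such indices, uniformly in $w$ and $a$, where $\kappa=5\sqrt\omega$.

By a union bound, with high probability every submatrix with at most $\kappa n$ rows has norm at most $\sqrt d+C\sqrt{\kappa n\log(2/\kappa)}$. For small $\omega$ and large $\delta_0$, the corresponding members of $\mathcal G$ are therefore within $\eta$ of each other. By (10), $|\nabla H(w)-\nabla H(\theta)|\le s/4$.

Finally, $\sigma'(t)\ge1-\varepsilon_0/t$ for $t>0$, so $\mathbb E\sigma'(G)^2>1/2$. The Gaussian computation in Step 1 of Lemma A.5 gives $|\nabla H(\theta)|\ge s/2$ with high probability. This proves claim 3. ∎

Take $\varepsilon_0=\min\{1/100,\ \omega/(10C_1)\}$. We claim that, with high probability,
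$$
cs\le|\nabla H(u_\tau)|\le C_1s\qquad\text{for all }\tau\ge0.\tag{11}
$$
Lemma C.1 gives this until the flow first leaves the ball of radius $\omega$ around $\theta$. Since the labels are balanced, $H(\theta)\to0$ in probability. At the exit time, therefore, $H(u_\tau)\ge H(\theta)+s\omega/4\ge s\omega/5$.

From then on, set $Y=H(u_\tau)-s\omega/10\ge s\omega/10$. Claim 2 gives $\langle u_\tau,\nabla H(u_\tau)\rangle\ge Y$. Hence
$$
\frac{d|u_\tau|}{d\tau}\ge\frac Y{|u_\tau|}>0,\qquad
\frac{dY}{d\tau}=|\nabla H(u_\tau)|^2
\ge\Big(\frac{d|u_\tau|}{d\tau}\Big)^2
\ge\frac Y{|u_\tau|}\,\frac{d|u_\tau|}{d\tau}.
$$
Thus $Y/|u_\tau|$ is nondecreasing. It starts at a value of at least $s\omega/20$, and it is a lower bound on $|\nabla H(u_\tau)|$. This proves (11).

Integrating (11) gives $|u_\tau-\theta|\le Cs\tau$ and $H(u_\tau)-H(\theta)\ge cs^2\tau$. Since $H$ is $C_1s$-Lipschitz, we also have $|u_\tau-\theta|\ge cs\tau$.

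With high probability over the data, the exceptional $\theta$ have measure $o(1)$. On any fixed horizon $\tau_0$ they contribute $o(1)$ to the averages, since positions and velocities are bounded. Lemma A.3 transfers the estimates to the original data. Uniformly in $\tau\le\tau_0$, we obtain
$$
\frac c\delta\le h'(\tau)\le\frac C\delta,\qquad
\frac{c\tau^2}{\delta}-o(1)\le\mathsf E|u_\tau-\theta|^2\le\frac{C\tau^2}{\delta}+o(1).
$$

As $\tau_0$ is arbitrary, $h_\infty=\infty$ and $\alpha_c=0$. The clock converges to $\tau_*\in[c\delta/\alpha,\ C\delta/\alpha]$, and (2) gives the bounds on $\varrho_t$.

Given the data, the variables $|u_\tau^{b_j}(\theta_j)-\theta_j|^2$ are independent, bounded and Lipschitz in $\tau\le\tau_0$. Their average therefore differs from $\mathsf E|u_\tau-\theta|^2$ by $o(1)$ in probability, uniformly in $\tau$. By Theorem 3.1, $\mathcal D$ lies between absolute multiples of $\tau_*/\sqrt\delta$, and hence between absolute multiples of $\sqrt\delta/\alpha$. ∎
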